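# Muon in Heavy-Tailed Associative Memory: Momentum Acceleration and Sharp Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon's known $\tilde{\mathcal O}(T^{-2})$ scaling law concerns memories with one correct answer per query and uniform label noise, where symmetry keeps the update close to the identity. We determine the scaling law when each query has a Zipf distribution of answers with exponent $\gamma>1$. The analysis covers Muon with Nesterov momentum and weight decay, arbitrary query frequencies, and non-orthogonal query embeddings. For a large vocabulary and momentum window $\tau$, the best linearly stable tuning has excess cross-entropy $\tilde\Theta((\tau T)^{-(1-1/\gamma)})$. Thus query frequencies drop out of the law, the answer tail sets the exponent, and tuned momentum doubles it. Acceleration occurs because the answers that remain unlearned keep the momentum matrix above a multiple of the input covariance. For momentum-free Muon, we also remove the stability assumption by a smoothed analysis. Finally, when the vocabulary is bounded, the exponent of stable Muon is again set by the query frequencies.

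## 1. Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the matrix sign of a Nesterov momentum. Combined with weight decay, it trains large language models efficiently (Liu et al., 2025). A central question is whether it changes the exponent of the scaling law, and which property of the data determines that exponent.

Li et al. (2026) studied this question in a softmax associative memory. With query frequencies of power-law exponent $\beta$, they obtained excess loss $\tilde{\mathcal O}(T^{-2})$ for momentum-free Muon, against $\tilde\Omega(T^{-(1-1/\beta)})$ for stable gradient descent (GD). In their model all wrong answers are equally likely, so there is essentially one number to learn per query. In language, a context has many continuations, and their probabilities are themselves heavy-tailed. This destroys the block symmetry behind the $T^{-2}$ law.

We solve the heavy-tailed problem and retain both momentum and weight decay. Our contributions are as follows.

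**1. Acceleration with the exact matrix sign.** For convex losses, we prove that Muon has no discretization error in its energy inequality once the momentum matrix dominates the curvature (Section 4). Heavy-tailed answers enforce this condition along the trajectory (Section 5.1).

**2. Sharp scaling laws.** We prove matching upper and lower bounds of order $(\tau T)^{-(1-1/\gamma)}$ (Section 5.2). They give the following exponents of $1/T$ for stable tunings.

| Optimizer | No momentum | Tuned momentum |
|---|---|---|
| GD | at most $1-1/\min(\beta,\gamma)$ | at most $2-2/\min(\beta,\gamma)$ |
| Muon | exactly $1-1/\gamma$ | exactly $2-2/\gamma$ |

**3. Oscillation does not replace momentum.** The variant studied by Li et al. oscillates, so stability bounds do not apply to it. Under small random perturbations, its exponent is at most $1-1/\gamma$ for every learning rate $\eta\le1$ (Section 5.3).

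**4. The role of the vocabulary.** With boundedly many answers, the sharp law becomes $(\tau T)^{-(1-1/\beta)}$ (Section 6).

## 2. Related Work

**Muon in associative memory.** Wang et al. (2025) linked Muon to balanced learning of rare facts. Li et al. (2026) is the closest work, and we adopt its softmax model and stability criterion. Kim et al. (2026) determine one-step capacity with Gaussian embeddings and treat further steps through a thresholded gradient. X. Chen et al. (2026) study sampling noise, which momentum averages. Our gradients are exact, so the benefit of momentum here has a different origin.

**Theoretical analysis of Muon.** With weight decay, Muon is a Frank–Wolfe method on a spectral-norm ball (Pethick et al., 2025; L. Chen et al., 2025). Its standard convex guarantee is $\tilde{\mathcal O}(1/T)$ (Kovalev, 2025a). Acceleration is known for adaptive preconditioners (Kovalev, 2025b) and for regularized spectral updates (Pethick et al., 2026). The latter work leaves acceleration with the exact matrix sign open. We establish it for a class of learning problems. Ma et al. (2026) and Gonon et al. (2026) analyze matrix factorization and quadratics.

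**Optimistic methods.** Our energy is related to the Lyapunov function of L. Chen et al. (2025). Reading Nesterov momentum as a prediction of the next gradient follows Wang and Abernethy (2018). Frank–Wolfe methods are known to be faster on strongly convex sets when gradients stay away from zero (Levitin and Polyak, 1966; Abernethy et al., 2018). The spectral ball is not strongly convex. We use a matrix version of the gradient condition and derive it from the data.

**Theory of scaling laws.** Kunstner and Bach (2025) analyze GD and sign descent on a Zipf bigram model with squared loss. Our data model is a cross-entropy version of theirs. Paquette et al. (2026) study stochastic Muon on power-law least squares.

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $|N|=(N^\top N)^{1/2}$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters in the assumptions. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of $\log(KT)$.

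### 3.1 Associative memory learning

There are $K$ answers and $n$ queries. Query $j$ has frequency $p_j>0$, with $\sum_jp_j=1$, and embedding $E_j\in\mathbb R^n$.

**Assumption 3.1 (Embeddings).** The singular values of $E=[E_1,\dots,E_n]$ lie in $[1/\chi,1]$ for a constant $\chi$. The answer embeddings are orthonormal.

Our optimizers are rotation equivariant, so we take the answer embeddings to be the standard basis. A weight matrix $W\in\mathbb R^{K\times n}$ predicts $\hat p_{\cdot|j}=\operatorname{softmax}(WE_j)$.

**Assumption 3.2 (Zipf answers).** Let $q_k\propto k^{-\gamma}$ be a distribution on $[K]$, with $\gamma>1$. The true conditional probabilities are $p_{i|j}=q_{\pi_j(i)}$, where the rankings $\pi_j$ are independent uniform permutations.

**Parametric regime.** Outside Sections 4 and 6, we take $K$ large, $n\le K$, and $(\log K)^{C_0}\le T\le K^{1/4}$ for a sufficiently large constant $C_0$.

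### 3.2 Training

The excess cross-entropy is
$$\mathcal E(W)=\sum_jp_j\,\mathrm{KL}(p_{\cdot|j}\,\|\,\hat p_{\cdot|j}).$$
Let $G_t=\nabla\mathcal E(W_t)$. Starting from $M_{-1}=0$ and any $W_0$ with $\|W_0\|\le1$, **Muon** runs
$$M_t=\mu M_{t-1}+G_t,\qquad N_t=\mu M_t+G_t,\qquad W_{t+1}=(1-\theta)W_t-\eta\operatorname{msgn}(N_t).\tag{1}$$
Here $\operatorname{msgn}$ replaces every nonzero singular value by one. The hyperparameters $\eta>0$, $\mu\in[0,1)$ and $\theta\in[0,1]$ are constant in time. We call $\tau=1/(1-\mu)$ the *momentum window* and $R=\eta/\theta$ the *radius*. **GD** uses $N_t$ in place of $\operatorname{msgn}(N_t)$, with $\theta=0$.

The matrix $N_t$ is a nonnegative combination of past gradients with total weight $s_t=\tau(1-\mu^{t+2})$. In particular, $\tau/2\le s_t\le\tau$ for $t\ge\tau$.

Every gradient is *centered*, meaning that each of its columns sums to zero. On centered matrices, $\operatorname{msgn}$ is smooth at maximal rank $\min(K-1,n)$ and discontinuous elsewhere.

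**Definition 3.3 (Linear stability).** A tuning is linearly stable if the map $(W_t,M_{t-1})\mapsto(W_{t+1},M_t)$ on centered matrices has a fixed point whose Jacobian has spectral radius at most one. For Muon, $N$ must have maximal rank there, so that the Jacobian exists.

### 3.3 Optimal loss and gradient structure

Put $Q=(p_{i|j})$, $\hat Q=(\hat p_{i|j})$ and $P=\operatorname{diag}(p_j)$. The gradient and Hessian are
$$\nabla\mathcal E=(\hat Q-Q)PE^\top,\qquad \mathcal H[\Delta]=\sum_jp_j\big(\operatorname{diag}(\hat p_{\cdot|j})-\hat p_{\cdot|j}\hat p_{\cdot|j}^\top\big)\Delta E_jE_j^\top.\tag{2}$$
Hence $0\le\langle\Delta,\mathcal H[\Delta]\rangle\le\operatorname{tr}(\Delta\Sigma\Delta^\top)$, where $\Sigma=EPE^\top$ is the input covariance and $\operatorname{tr}\Sigma\le1$.

Let $\Phi(\rho)=\min_{\|Z\|\le\rho}\mathcal E(Z)$. The next proposition, proved in Appendix A, says that radius $\rho$ stores about $\rho^2$ answers per query.

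**Proposition 3.4 (Loss at a given radius).** With probability $1-\mathcal O(K^{-2})$, we have $\Phi(\rho)=\tilde{\mathcal O}(\rho^{2-2\gamma})$ for all $\rho>0$. Conversely, if $1\le\rho^{2\gamma}\le cK$ for a small constant $c$, then any query whose logit vector has norm at most $\rho$ has KL loss $\gtrsim\rho^{2-2\gamma}$.

## 4. Warmup: Analysis of Convex Losses

We begin with a statement that does not depend on the data model.

**Theorem 4.1 (Energy inequality).** Let $f$ be convex and differentiable, and suppose that for some $\Sigma\succ0$ and all $W,\Delta$,
$$f(W+\Delta)\le f(W)+\langle\nabla f(W),\Delta\rangle+\tfrac12\operatorname{tr}(\Delta\Sigma\Delta^\top).$$
Run (1) on $f$ from any initial state, with $0<\theta\le\min(1/2,1/\tau)$. For $\|Z\|\le R$, define
$$V_t=f(W_t)-f(Z)+\eta\|M_t\|_*+\theta\langle M_t,Z\rangle .$$
Then $f(W_t)-f(Z)\le V_t$, and
$$V_{t+1}\le(1-\theta)V_t+\begin{cases}0,&\text{if }|N_t|\succeq2\eta\Sigma,\\ 4\eta^2\operatorname{tr}\Sigma,&\text{in all cases.}\end{cases}$$

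The proof is in Appendix B.1. The second case gives the familiar rate $\tilde{\mathcal O}(R^2/T)$.

The first case gives acceleration. Suppose that the weighted average of past gradients satisfies $|N_t|/s_t\succeq b\Sigma$. The condition then allows $\theta\asymp\min(\tau b/R,1/\tau)$. Without momentum the contraction rate is of order $b/R$. With the best window it is of order $\sqrt{b/R}$.

The difficulty is that gradients from different times can cancel. We need to rule this out in every direction, including those of very rare queries.

## 5. Analysis of the Heavy-Tailed Case and Scaling Laws

### 5.1 Training dynamics

To treat square memories as well, we allow the stabilized sign
$$\operatorname{msgn}_\varepsilon(N)=N(N^\top N+\varepsilon^2I)^{-1/2},$$
which Kim et al. (2026) also use. The main case below is $J=[n]$. It has $\varepsilon=0$ and is exactly (1).

**Proposition 5.1 (Unlearned answers prevent cancellation).** Let $Q$ be any conditional probability table and let $R\ge1$. Suppose that sets $A\subseteq[K]$, $J\subseteq[n]$ and a number $b>0$ satisfy:

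1. $\|Q_{A,J}\,x\|\ge2b\|x\|$ for all $x\in\mathbb R^J$;
2. every row of $Q_{A,J}$ has norm at most $b/(8R)$;
3. $60R\sqrt{|J|/K}\le b$.

Put $\delta=\sum_{j\notin J}p_j$ and run Muon with $\varepsilon=4R\tau\delta$. Then for every $t\ge0$, all logits of answers in $A$ lie in $[-1,1]$, and
$$(N_t^\top N_t+\varepsilon^2I)^{1/2}\succeq\tfrac12s_tb\,\Sigma .$$

The proof, in Appendix B.2, is an induction in which each conclusion sustains the other. While the answers in $A$ are unlearned, their residuals are almost constant and add up in the momentum. The resulting bound on $|N_t|$ makes the updates to their logits too small to learn them. Nothing is assumed about answers outside $A$.

### 5.2 Scaling laws

**Theorem 5.2 (Scaling law for Muon).** Under Assumptions 3.1 and 3.2, the following holds with probability at least $1-1/K$, for all query frequencies and all $1\le\tau\le T/(4\log K)$.

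**(a)** If $K\ge nT^4$, then Muon with $\theta=4(\log K)/T$ and a suitable $\eta\asymp\theta(\tau/\theta)^{1/(2\gamma)}$ is linearly stable and satisfies
$$\mathcal E(W_T)=\tilde{\mathcal O}\big((\tau T)^{-(1-1/\gamma)}\big).$$

**(b)** Every linearly stable choice of $(\eta,\theta)$ satisfies
$$\mathcal E(W_T)=\tilde\Omega\big((\tau T)^{-(1-1/\gamma)}\big).$$

Part (a) is proved in Appendix B.3, and its stability claim and part (b) in Appendix C. Neither the tuning nor the bound involves the query frequencies, even through a logarithm. Any fixed momentum coefficient gives exponent $1-1/\gamma$. A window $\tau\asymp T/\log K$ gives exponent $2-2/\gamma$.

For power-law queries, a tiny stabilizer removes the restriction on $n$.

**Corollary 5.3 (Square memories).** Suppose that $p_j\lesssim j^{-\beta}$ with $\beta>1$, and that $K\ge T^C$ for a large constant $C=C(\beta)$. The loss bound in Theorem 5.2(a) then holds for every $n\le K$, using $\operatorname{msgn}_\varepsilon$ with a suitable $\varepsilon=\mathcal O(T^{-2})$.

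GD is limited by both tails.

**Proposition 5.4 (Lower bound for GD).** Let $E=I$, $W_0=0$, $n\ge T^2$, and $p_j\asymp j^{-\beta}$ with $\beta>1$. For $\tau\le T/(4\log K)$, linearly stable GD satisfies
$$\mathcal E(W_T)\gtrsim(\tau T)^{-(1-1/\min(\beta,\gamma))}.$$

See Appendices B.4 and C.4 for the proofs. At equal momentum, Muon therefore has a strictly better exponent whenever $\beta<\gamma$.

### 5.3 Momentum-free Muon without stability

Li et al. take $\mu=\theta=0$, and their $T^{-2}$ law is attained by an oscillating trajectory. One might hope that oscillation also beats Theorem 5.2(b). We exclude this in the sense of smoothed analysis (Spielman and Teng, 2004). Consider
$$W_{t+1}=W_t-\eta\,\xi_t\operatorname{msgn}(G_t)+\sigma\,\Xi_t,\qquad W_0=0.\tag{3}$$
The $\xi_t$ are uniform on $[0.99,1]$, the entries of $\Xi_t$ are uniform on $[-1,1]$, and all are independent.

**Theorem 5.5.** Fix any $a\ge2\gamma+1$. Under Assumption 3.2, let $E=I$, $\sigma=T^{-a}$, $\min_jp_j\ge T^{-a}$, and $K\ge T^C$ for a large constant $C=C(a,\gamma)$. Uniformly over $0<\eta\le1$, iteration (3) satisfies
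$$\mathbb E\,\mathcal E(W_T)\ge T^{-(1-1/\gamma)-o(1)}.$$

The proof is in Appendix D. However fast the answer tail decays, this iteration has exponent below one. With tuned momentum and weight decay, the exponent approaches two.

## 6. Which Tail Muon Removes: A Preconditioning View

At full column rank, the Muon step is $\eta N_t|N_t|^{-1}$. Proposition 5.1 shows that unlearned answers make $|N_t|$ dominate the input covariance. This lets Muon take a unit-size step for every query without instability. The preconditioner acts on the query index, so the imbalance among one query's answers remains.

When queries far outnumber answers, rare queries play the stabilizing role instead, and their tail is the one that remains.

**Theorem 6.1 (Bounded vocabulary).** Fix $K\ge3$. Let $E=I$, $W_0=0$, $n\ge T^2$, and $p_j\asymp j^{-\beta}$ with $\beta>1$. Suppose that, for constants $c_0>0$ and $\ell_0$:

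1. $p_{i|j}\ge c_0$ for all $i,j$;
2. whenever $\ell_0\le\ell\le n/2$, the matrix with columns $p_{\cdot|j}-\mathbf 1/K$, $\ell<j\le2\ell$, has $(K-1)$-th singular value at least $c_0\sqrt\ell$.

For large $T$ and $1\le\tau\le T/(8\log T)$, the best linearly stable tuning of Muon has
$$\mathcal E(W_T)=\tilde\Theta\big((\tau T)^{-(1-1/\beta)}\big).$$

The proof is in Appendix E. The hypotheses hold for uniform label noise of any fixed level in $(0,1)$ when the correct answers are assigned cyclically. So when a fixed set of answers is shared among many queries, stable Muon meets the same query-frequency barrier that limits GD in Proposition 5.4.

## 7. Conclusions and Limitations

With a large vocabulary, Muon's scaling exponent is determined by the tail of the answers. That tail also makes the exact matrix sign regular enough for Nesterov acceleration, which doubles the exponent.

**Scope of the lower bounds.** With momentum, sharpness is proved among linearly stable constant tunings. Theorem 5.5 removes stability only for the perturbed momentum-free iteration. Time-varying schedules remain open.

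**Scope of the upper bounds.** Theorem 5.2(a) needs a vocabulary polynomially larger than the training length. For square memories, our acceleration result uses a small stabilizer, while the lower bound is for the exact sign.

**Gap to practical training.** We study one layer with fixed, linearly independent embeddings and population gradients. The laws concern optimization steps, not sample size. We report no experiments.

## Appendix A. Proof of Proposition 3.4

**Upper bound.** Fix $1\le k<K$, and let $\bar q$ be the average of $q_{k+1},\dots,q_K$. Set $z_i=\log(q_i/\bar q)\in[0,\gamma\log K]$ for $i\le k$, and $z_i=0$ otherwise. Then $\operatorname{softmax}(z)$ equals $q_i$ for $i\le k$ and $\bar q$ otherwise. Its KL loss is
$$\sum_{i>k}q_i\log(q_i/\bar q)\lesssim k^{1-\gamma}\log K,$$
and it is zero for $k=K-1$. Subtract the mean from $z$, which preserves $\|z\|^2\lesssim k\log^2K$.

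Let column $Y_j$ of $Y$ be $z$ permuted by $\pi_j$. The columns are independent, and $\sum_j\mathbb E\,Y_jY_j^\top\preceq2\|z\|^2I$.

We use the matrix Chernoff bound (Tropp, 2012): if independent $K\times K$ matrices satisfy $0\preceq X_j\preceq I$ and $\sum_j\mathbb EX_j\preceq2I$, then
$$\mathbb P\Big(\big\|\textstyle\sum_jX_j\big\|\ge u\Big)\le K(2e/u)^u\qquad(u\ge2e).$$
Take $X_j=Y_jY_j^\top/\|z\|^2$ and $u=15\log K$, and apply a union bound over $k$. The matrix $Z=YE^{-1}$ then satisfies $\|Z\|^2\lesssim k\log^3K$.

Given $\rho$, choose $k\asymp\rho^2/\log^3K$, capped at $K-1$. If this would make $k<1$, use $\mathcal E(0)\le\log K$ instead.

**Lower bound.** The function $\psi(x)=x-1-\log x$ is nonnegative, and it exceeds one on $(0,e^{-2}]$. Hence
$$\mathrm{KL}(q\|\hat p)=\sum_iq_i\,\psi(\hat p_i/q_i)\ge\sum_{i:\ \hat p_i\le e^{-2}q_i}q_i.\tag{4}$$
At most $k=\lceil\rho^2\rceil\le K/2$ logits lie outside $[-1,1]$. The softmax denominator is therefore at least $K/(2e)$. At least $k$ of the top $2k$ answers thus have $\hat p_i\le2e^2/K\le e^{-2}q_{2k}$. By (4), the loss is at least $kq_{2k}\gtrsim\rho^{2-2\gamma}$. ∎

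## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

Write $\omega=1-\theta$, $U=\operatorname{msgn}(N_t)$, $D=G_{t+1}-G_t$ and $d^2=\operatorname{tr}(D\Sigma^{-1}D^\top)$. The Nesterov form of the momentum gives
$$M_{t+1}=N_t+D.$$
Since $\theta\|Z\|\le\eta$, the quantity $\eta\|M_t\|_*+\theta\langle M_t,Z\rangle$ is nonnegative. This proves $f(W_t)-f(Z)\le V_t$.

Cocoercivity for smooth convex functions and convexity give, respectively,
$$\begin{aligned}f(W_t)&\ge f(W_{t+1})+\langle G_{t+1},W_t-W_{t+1}\rangle+\tfrac12d^2,\\ f(Z)&\ge f(W_{t+1})+\langle G_{t+1},Z-W_{t+1}\rangle.\end{aligned}$$
Average these with weights $\omega$ and $\theta$. Substituting $\omega W_t-W_{t+1}=\eta U$ and $G_{t+1}=M_{t+1}-\mu M_t$ yields
$$f(W_{t+1})-f(Z)+\langle M_{t+1},\eta U+\theta Z\rangle\le\omega\big(f(W_t)-f(Z)\big)+\mu\langle M_t,\eta U+\theta Z\rangle-\tfrac\omega2d^2 .$$
Now use $\langle M_t,U\rangle\le\|M_t\|_*$, the nonnegativity above, $\mu\le\omega$, and $\omega\ge1/2$. We obtain
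$$V_{t+1}\le\omega V_t+\eta\,\mathrm{gap}-\tfrac14d^2,\qquad \mathrm{gap}=\|N_t+D\|_*-\langle N_t+D,U\rangle.\tag{5}$$

In all cases, $\mathrm{gap}\le2\|D\|_*\le2d\sqrt{\operatorname{tr}\Sigma}$. Maximizing over $d$ bounds the last two terms of (5) by $4\eta^2\operatorname{tr}\Sigma$.

Suppose now that $S=|N_t|\succ0$. Every $X$ satisfies
$$\|X\|_*\le\|XS^{-1/2}\|_F\|S^{1/2}\|_F\le\tfrac12\operatorname{tr}(XS^{-1}X^\top)+\tfrac12\operatorname{tr}S.$$
Take $X=N_t+D$ and expand, using $U=N_tS^{-1}$ and $\langle N_t,U\rangle=\operatorname{tr}S$. This gives
$$\mathrm{gap}\le\tfrac12\operatorname{tr}(DS^{-1}D^\top).\tag{6}$$
If $S\succeq2\eta\Sigma$, then $\eta\,\mathrm{gap}\le d^2/4$, and (5) gives $V_{t+1}\le\omega V_t$. ∎

### B.2 Proof of Proposition 5.1

The logit bound holds at time zero. Assume that it holds through time $t$.

**The residuals on $A$ do not cancel.** Updates are centered, so the mean logit of each query stays at least $-1$. By Jensen's inequality, every softmax denominator is at least $K/e$. Thus $\hat p_{i|j}\le e^2/K$ for $i\in A$ through time $t$.

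By (2), $N_t=s_tBPE^\top$ with $B=\bar Q-Q$, where $\bar Q$ is a convex combination of past prediction matrices. Condition 3 gives
$$\|\bar Q_{A,J}\|_F\le e^2\sqrt{|J|/K}\le b/(8R).$$
Hence $B_{A,J}$ has smallest singular value at least $b$, and its rows have norm at most $b/(4R)$.

Let $S=(N_t^\top N_t+\varepsilon^2I)^{1/2}$. For any $y$, put $x=PE^\top y$, so that $\sum_{j\notin J}|x_j|\le\delta\|y\|$. The columns of $B$ have norm at most $\sqrt2$, and condition 1 forces $b\le1/2$. Therefore
$$b\|x\|\le\|B_{:,J}x_J\|+\tfrac12\delta\|y\|\le\|Bx\|+2\delta\|y\|.$$
Multiplying by $s_t\le\tau$ gives
$$s_tb\,\|PE^\top y\|\le\|N_ty\|+\varepsilon\|y\|\le2\|Sy\|.\tag{7}$$
Since $\|E\|\le1$, this implies $S^2\succeq(s_tb/2)^2\Sigma^2$. The square root is operator monotone, so $S\succeq(s_tb/2)\Sigma$.

**The answers in $A$ stay unlearned.** Take $y=S^{-1}E_j$, so that $\varepsilon\|y\|\le\|Sy\|\le1$. For $i\in A$, the row bound and (7) give
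$$\big|(N_tS^{-1}E_j)_i\big|=s_t|(Bx)_i|\le\frac{s_tb}{4R}\|x\|+\tau\delta\|y\|\le\frac1{2R}+\frac1{4R}.$$
The next logit therefore has absolute value at most $(1-\theta)+\eta/R=1$. ∎

### B.3 The loss bound in Theorem 5.2(a)

Let $\ell$ be the largest integer with $q_{2\ell}\ge\theta/\tau$, and set
$$b=\tfrac14q_{2\ell}\sqrt\ell,\qquad R=2^{-\gamma-6}\sqrt\ell,\qquad\eta=\theta R.$$
Then $\ell\asymp(\tau/\theta)^{1/\gamma}$. In our regime, $12\log K\le\ell\le\theta^{-2}$, $R\ge1$ and $\eta\le1$.

We verify Proposition 5.1 for $J=[m]$ whenever $K\ge mT^4$. Since $q_{2\ell}\ge\theta^2\ge8/T^2$, we have
$$\sqrt{m/K}\le q_{2\ell}/8.\tag{8}$$
This gives condition 3.

Call answer $i$ *crowded for $j$* if $\sum_{j'\in J\setminus\{j\}}p_{i|j'}>8m/K$. There are at most $K/8$ such answers, and they do not depend on $\pi_j$. The answers ranked in $(\ell,2\ell]$ by $\pi_j$ form a uniform $\ell$-subset. Let $A_j$ consist of those that are not crowded for $j$.

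By Hoeffding's inequality for sampling without replacement, $\mathbb P(|A_j|<\ell/2)\le e^{-2\ell(3/8)^2}\le e^{-\ell/4}$. A union bound over $j$ and all $\ell\ge12\log K$ costs $\mathcal O(K^{-2})$.

The sets $A_j$ are disjoint because $8m/K<q_{2\ell}$. Let $A$ be their union, and split $Q_{A,J}$ into two parts.

- The entries in $\bigcup_jA_j\times\{j\}$ form orthogonal columns of norm at least $q_{2\ell}\sqrt{\ell/2}=2\sqrt2\,b$.
- The remainder has row sums at most $8m/K$ and column sums at most one. Its spectral norm is at most $\sqrt{8m/K}\le b/2$, by (8).

This proves condition 1. Each row has norm at most $2q_\ell=b/(8R)$, which is condition 2.

Now take $m=n$. For $t\ge\tau$, Proposition 5.1 and $q_{2\ell}\ge\theta/\tau$ give
$$|N_t|\succeq\tfrac14\tau b\,\Sigma\succeq2\eta\Sigma.$$
Apply Theorem 4.1 with a minimizer $Z$ for $\Phi(R)$. We have $\mathcal E(W_0)\le\log K+2$ and $\|G_0\|_*\le\sqrt2$, so the general case gives $V_{\lceil\tau\rceil}\lesssim\log K+T\lesssim K$. At least $T/2$ further steps each contract by $1-\theta$. Hence $V_T\lesssim Ke^{-\theta T/2}=1/K$, and Proposition 3.4 gives
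$$\mathcal E(W_T)\le\Phi(R)+\mathcal O(1/K)=\tilde{\mathcal O}\big((\tau T)^{-(1-1/\gamma)}\big).\qquad∎$$

### B.4 Proof of Corollary 5.3

Keep the tuning of B.3. Put $k=\lceil T^{2/(\beta-1)}\rceil$ and $m=\min\{n,\lceil(kT^4)^{1/(\beta-1)}\rceil\}$. Then $K\ge mT^4$, so Proposition 5.1 applies with $J=[m]$. Here $\delta\lesssim T^{-4}/k$ and $\varepsilon=4R\tau\delta\lesssim T^{-2}$.

Stack an $n\times n$ block $W'$ below $W$, and define
$$f(W;W')=\mathcal E(W)+(\varepsilon/\tau)\operatorname{tr}W'.$$
Initialize the lower weight block at zero and the lower momentum block at $\varepsilon I$. The lower blocks of $M_t$ and $N_t$ then always equal $\varepsilon I$. So the upper block of exact Muon on $f$ is stabilized Muon on $\mathcal E$. Moreover, $W_t'\succeq-RI$.

Take the comparator $Z=YE^{-1}$ of Appendix A for radius $R$, with all columns of $Y$ after the $k$-th set to zero. This gives $\operatorname{rank}Z\le k$ and adds $\mathcal O(T^{-2}\log K)$ to its loss. Let $\Pi$ project onto $\ker Z$. The stacked matrix $(Z;-R\Pi)$ has norm at most $R$.

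With this comparator, $V_{\lceil\tau\rceil}\lesssim K$ still holds, and the argument of B.3 gives $V_T\lesssim1/K$. Therefore
$$\mathcal E(W_T)\le\mathcal E(Z)+\varepsilon Rk/\tau+\mathcal O(1/K).$$
The middle term equals $4R^2\delta k\lesssim T^{-2}$. ∎

## Appendix C. Linear Stability Analysis

### C.1 Linearization

At a fixed point $W^*$ with gradient $G^*$ of maximal rank, we have $N=\tau G^*$, $\theta>0$, and $W^*=-RU$ with $U=\operatorname{msgn}(N)$. Convexity gives, for every $Z$,
$$\mathcal E(Z)\ge\mathcal E(W^*)+(R-\|Z\|)\|G^*\|_*.$$
Consequently,
$$\mathcal E(W^*)=\Phi(R),\qquad R\|N\|_*\le2\tau\,\Phi(R/2).\tag{9}$$

Let $\mathcal D$ be the derivative of $\operatorname{msgn}$ at $N$ on centered matrices. It is the Hessian of the nuclear norm, so it is symmetric and positive semidefinite. The loss Hessian $\mathcal H$ is positive definite on that space. Thus $\eta\mathcal D\mathcal H$ is diagonalizable, with eigenvalues $\lambda\ge0$.

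For an eigenvector $X$, the Jacobian preserves the span of $(X,0)$ and $(0,\mathcal H X)$. With $\omega=1-\theta$, its matrix there and its characteristic polynomial are
$$\begin{pmatrix}\omega-\lambda(1+\mu)&-\lambda\mu^2\\1&\mu\end{pmatrix},\qquad \varphi(z)=(z-\omega)(z-\mu)+\lambda\big((1+\mu)z-\mu\big).$$
If $\lambda>4$, then $\varphi(-1)<0$, so there is a root below $-1$. Stability therefore implies
$$\eta\langle\mathcal HB,\mathcal D\mathcal HB\rangle\le4\langle B,\mathcal HB\rangle\quad\text{for all }B.\tag{10}$$
Here $B$ need not be centered, because $\mathcal H$ annihilates constant columns.

**Lemma C.1.** Suppose that, at a stable fixed point, query $j$ gives three answers predicted probability at least $c$ each. Let $x_j=E_j/\|E_j\|$. Then there is a unit vector $v_j$ supported on these answers such that
$$a_j:=x_j^\top|N|x_j+v_j^\top|N^\top|v_j\ge\frac{c\,\eta\,p_j}{4\chi^2}.$$

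*Proof.* Choose a unit vector $v=v_j$ on these three answers, orthogonal to both $\mathbf 1$ and $Ux_j$. Define $B$ by
$$BE_j=p_j^{-1}\operatorname{diag}(\hat p_{\cdot|j})^{-1}v,\qquad BE_{j'}=0\quad(j'\ne j).$$
By (2), $\Delta:=\mathcal HB=vE_j^\top$ and $\langle B,\mathcal HB\rangle\le1/(cp_j)$.

We bound $\mathcal D$ from below by differentiating the rotation equivariance of $\operatorname{msgn}$.

- If $n\le K-1$, then $u=Ux_j$ is a centered unit vector orthogonal to $v$. Put $\Omega=vu^\top-uv^\top$ and $X=\Omega N$. Then $\mathcal DX=\Omega U$.
- If $n>K-1$, then $y=U^\top v$ is a unit vector orthogonal to $x_j$. Put $\Omega=yx_j^\top-x_jy^\top$ and $X=N\Omega$. Then $\mathcal DX=U\Omega$.

In both cases, $\langle\Delta,\mathcal DX\rangle=\|E_j\|$ and $\langle X,\mathcal DX\rangle=a_j$. Cauchy–Schwarz for $\mathcal D$ gives $\langle\Delta,\mathcal D\Delta\rangle\ge1/(\chi^2a_j)$. Substitute this into (10). ∎

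### C.2 Proof of Theorem 5.2(b)

Put $\rho=\min(R,\eta T)$, so that $\|W_T\|\le1+\rho$. By Proposition 3.4, it suffices to show that $\rho^{2\gamma}=\tilde{\mathcal O}(\tau T)$.

If $\Phi(R)>q_3/2$, then $R=\tilde{\mathcal O}(1)$ by the same proposition, and we are done.

Otherwise, (4) and (9) show that queries of total frequency at least $1/2$ give each of their top three answers probability at least $e^{-2}q_3$ at $W^*$. Apply Lemma C.1 to these queries.

The number of queries that rank a given answer in their top three is binomial with mean at most three. With probability $1-\mathcal O(K^{-2})$, it is $\mathcal O(\log K)$ for every answer. Since $v_jv_j^\top$ is dominated by the coordinate projection onto its support, $\sum_jv_jv_j^\top\preceq\mathcal O(\log K)I$. Also, $\sum_jx_jx_j^\top\preceq\chi^2I$.

Summing the lemma gives $\eta\lesssim\|N\|_*\log K$. By (9),
$$\rho^2\le\eta TR\lesssim\tau T\,\Phi(R/2)\log K=\tilde{\mathcal O}(\tau T\rho^{2-2\gamma}).\qquad∎$$

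### C.3 Stability of the tuning in Theorem 5.2(a)

The contraction in B.3 holds for all $t\ge\tau$. The loss is strictly convex on centered matrices, and $\|W_t\|\le R+\omega^t$. Hence the centered part of $W_t$ converges to the unique centered minimizer $W^*$ on the ball of radius $R$.

It follows that $N_t\to N=\tau\nabla\mathcal E(W^*)$ and $|N|\succeq2\eta\Sigma$. Optimality and maximal rank give $W^*=-R\operatorname{msgn}(N)$, so this is a fixed point.

By (6), $\langle D,\mathcal DD\rangle\le\operatorname{tr}(D\Sigma^{-1}D^\top)/(2\eta)$. Thus every eigenvalue $\lambda$ in C.1 lies in $[0,1/2]$. For these values,
$$\varphi(1)>0,\qquad\varphi(-1)>0,\qquad|\varphi(0)|=\mu|\omega-\lambda|<1.$$
Both roots therefore lie in the open unit disk. ∎

### C.4 Proof of Proposition 5.4

The linearization in C.1 applies with $\mathcal D$ equal to the identity. At the minimizer, $\|\mathcal H\|\ge p_1q_1(1-q_1)\gtrsim1$. Stability thus gives $\eta\lesssim1$.

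Column $j$ of $W_T$ has norm $\mathcal O(p_j\tau T)$. By Proposition 3.4, every query with $j\ge C(\tau T)^{1/\beta}$ has loss $\gtrsim1$. These queries have total frequency $\gtrsim(\tau T)^{-(1-1/\beta)}$.

For any query, the logit of the answer ranked $k$ is at most $\eta q_k\tau T$. The columns are centered, so the softmax denominator is at least $K$. Take $k=\lceil C(\tau T)^{1/\gamma}\rceil$. The answers ranked in $(k,2k]$ then have predicted probability at most $e/K$. By (4), the loss is at least $kq_{2k}\gtrsim(\tau T)^{-(1-1/\gamma)}$. ∎

## Appendix D. Proof of Theorem 5.5

We show that the effective step size of each query is $T^{o(1)}$ in expectation. All constants depend only on $a$ and $\gamma$.

### D.1 Reduction to one query

We need a perturbation bound. Let $X$ have full column rank, and put $\Delta=\operatorname{msgn}X-\operatorname{msgn}Y$. Then
$$\tfrac12\sigma_{\min}(X)\|\Delta\|_F^2\le\langle X,\Delta\rangle\le\langle X-Y,\Delta\rangle.$$
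The first inequality follows by expanding $\|\Delta|X|^{1/2}\|_F^2$, and the second from $\langle Y,\Delta\rangle\le0$. Hence
$$\|\operatorname{msgn}X-\operatorname{msgn}Y\|_F\le2\|X-Y\|_F/\sigma_{\min}(X).\tag{11}$$

Let $k_0=\lceil T^{C_1}\rceil$ for a large constant $C_1$. Since $n\le T^a$, the sets of top $k_0$ answers of different queries are disjoint with probability at least $1-n^2k_0^2/K=1-o(1)$. Fix such rankings. Call $(i,j)$ a *main entry* if $\pi_j(i)\le k_0$.

We claim that all non-main logits stay in $[-1,1]$ up to time $T$. Assume this at time $t$. Every softmax denominator is then at least $K/(2e)$. So the non-main part of each residual $\hat p_{\cdot|j}-p_{\cdot|j}$ has norm $\mathcal O(k_0^{-1/2})$.

Each column of $W_t$ is the sum of a vector of norm at most $T$ and a noise vector with entries in $[-1,1]$. One of its top $T^2+1$ answers therefore has logit at most two, and predicted probability $\mathcal O(1/K)$. Hence the main part of each residual has norm $\gtrsim T^{-2\gamma}$.

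Let $G_t^\circ$ keep only the main entries of $G_t$. Its columns are orthogonal, so $\operatorname{msgn}$ normalizes them separately. By (11), for large $C_1$,
$$\|\operatorname{msgn}G_t-\operatorname{msgn}G_t^\circ\|_F\lesssim k_0^{-1/2}T^{a+2\gamma}\le\sigma/T^3 .$$
Each step thus changes a non-main logit by at most $2\sigma$. Since $2\sigma T\le1$, the claim follows by induction.

Fix a query, index its answers by rank, and let $w_t$ be its logits. Put $g_t=\operatorname{softmax}(w_t)-q$ and $h_t=\eta/\|g_t\|$. The bounds above give
$$w_{t+1}=w_t-\xi_th_tg_t+\sigma\zeta_t+e_t,\qquad\|e_t\|\le\sigma/T^2,\qquad\|g_t\|\gtrsim T^{-2\gamma},\tag{12}$$
where $\zeta_t$ is the corresponding column of $\Xi_t$.

### D.2 Large effective steps cannot persist

Let $\Gamma=e^{\sqrt{\log T}}$ and $L=\lceil C_2\sqrt{\log T}\rceil$, where $C_2$ is large enough that $3\Gamma^{-(L-1)/2}\le\sigma/T$.

**Lemma D.1.** For $L\le t\le T$, the probability that $h_s>\Gamma$ for all $s\in[t-L,t]$ is at most $T^{-2\gamma-1}$.

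*Proof.* The coordinates interact through only two scalars per step, which are too few to control many noisy unstable coordinates. The counting argument is in the spirit of data-rate theorems (Nair and Evans, 2004).

Consider the top $m=\mathcal O(L)$ answers, with $m$ chosen below. On the event in question, $\|g_s\|<1/\Gamma$. So their predicted probabilities lie in $[q_i/2,2q_i]$ throughout the window.

Round $\xi_sh_s$ and $\log\sum_ie^{w_{s,i}}$ to a grid of mesh $\sigma T^{-2\gamma-2}$, and call the results $H_s$ and $z_s$. We have $\Gamma/2\le H_s\lesssim T^{2\gamma}$ and $|z_s-\log K|\le T+2$. Thus there are at most $T^{C_3L}$ possible rounded sequences, where $C_3$ does not depend on $m$.

For $i\le m$, the coordinate $x_s=w_{s,i}$ satisfies
$$x_s\in I_s:=\{x:q_i/3\le e^{x-z_s}\le3q_i\},\qquad|x_{s+1}-F_s(x_s)-\sigma\zeta_{s,i}|\le\sigma/T,\tag{13}$$
where $F_s(x)=x-H_s(e^{x-z_s}-q_i)$. For large $T$, we have $F_s'\le-\sqrt\Gamma$ on $I_s$.

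Fix a rounded sequence and the noises $\zeta_s$ for $s>t-L$. Consider any two sequences $(x_s)$ and $(x'_s)$, indexed by $t-L<s\le t$, that obey (13). They satisfy
$$|x_s-x_s'|\le\Gamma^{-1/2}\big(|x_{s+1}-x_{s+1}'|+2\sigma/T\big),\qquad|x_t-x_t'|\le\log9<3.$$
So the possible values of $x_{t-L+1}$ lie in an interval of length $2\sigma/T$. This interval does not depend on $\zeta_{t-L}$.

Given the past and $\xi_{t-L}$, the actual coordinates $w_{t-L+1,i}$ are independent and uniform on intervals of length $2\sigma$. All $m$ of them land in their required intervals with probability at most $T^{-m}$. Take $m=\lceil C_3L+2\gamma+1\rceil$ and sum over the rounded sequences. ∎

### D.3 Effective steps cannot grow quickly

**Lemma D.2.** Conditionally on the past, $\mathbb E\,h_{t+1}\lesssim h_t\log T$.

*Proof.* Condition also on $\zeta_t$. Let $v$ be this query's column of $\eta\operatorname{msgn}(G_t)$, so $\|v\|\le1$. For $\xi\in[0,1]$, define
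$$\hat p(\xi)=\operatorname{softmax}(w_t+\sigma\zeta_t-\xi v),\qquad g(\xi)=\hat p(\xi)-q.$$
Then $g(\xi_t)=g_{t+1}$. The noise changes the softmax by $\mathcal O(\sigma)$, so (12) gives $\|g(0)\|\ge\|g_t\|/2$.

With $\bar v=\langle\hat p,v\rangle$ and $\circ$ the entrywise product,
$$g'=-\hat p\circ(v-\bar v),\qquad g''=-g'\circ(v-\bar v)+\hat p\,\langle g',v\rangle.$$
Hence $\|g''\|\le3\|g'\|$. There are two cases.

- If $\|g'(1)\|\le e^{-3}\|g_t\|/4$, then $\|g(\xi)\|\ge\|g_t\|/4$ on all of $[0,1]$.
- Otherwise, on $[0.99,1]$ the component of $g$ along $g'(1)$ increases at speed at least $\|g'(1)\|/2\gtrsim\|g_t\|$.

In both cases, $\mathbb P(\|g_{t+1}\|\le u\|g_t\|)\lesssim u$ for all $u>0$. By (12), the ratio $\|g_t\|/\|g_{t+1}\|$ is always $\mathcal O(T^{2\gamma})$. Integrating the tail bound proves the lemma. ∎

### D.4 Conclusion

Either the event of Lemma D.1 occurs, or $h_s\le\Gamma$ for some $s\in[\max(0,t-L),t]$. For $t<L$ the second alternative always holds, since $h_0\lesssim1$. Sum over this $s$, apply Lemma D.2 at most $L$ times, and use $h_t\lesssim T^{2\gamma}$ on the exceptional event. This gives
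$$\mathbb E\,h_t\le(L+1)\,\Gamma\,(C\log T)^L+1=T^{o(1)}.$$
By Markov's inequality, $\sum_{t<T}h_t\le H$ with probability at least $1/2$, for a deterministic $H=T^{1+o(1)}$.

On this event, (12) and $g_{t,i}\ge-q_i$ give $w_{T,i}\le Hq_i+1$. Put $k=\lceil H^{1/\gamma}\rceil$. Every answer ranked in $(k,2k]$ has logit at most two, and so has predicted probability $\mathcal O(1/K)$. By (4), the query's loss is at least
$$kq_{2k}=T^{-(1-1/\gamma)-o(1)}.$$
Averaging over queries proves the theorem. ∎

## Appendix E. Proof of Theorem 6.1

**Loss at a given radius.** Fitting the first $k$ columns exactly, and leaving the others at zero, needs norm $\mathcal O(\sqrt k)$. Thus $\Phi(\rho)\lesssim\rho^{2-2\beta}$.

Conversely, let $\|W\|\le\rho$ with $\rho\ge1$. Take $\ell=\lceil C\rho^2\rceil$ for a large constant $C$, and suppose that $2\ell\le n$. The softmax is 1-Lipschitz, so on columns $(\ell,2\ell]$ the matrix $\hat Q-Q$ has Frobenius norm at least
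$$c_0\sqrt\ell-\sqrt K\rho\ge c_0\sqrt\ell/2.$$
Pinsker's inequality gives $\mathcal E(W)\gtrsim\ell^{1-\beta}\asymp\rho^{2-2\beta}$.

**Lower bound.** Consider a stable fixed point. If $R$ exceeds a large constant, then (9) and Pinsker's inequality show that query 1 gives every answer probability at least $c_0/2$. Lemma C.1 then gives $\eta\lesssim\|N\|_*$. As in C.2,
$$\min(R,\eta T)^{2\beta}\lesssim\tau T.$$
This bound also holds when $R$ is bounded. Since $\|W_T\|\le\min(R,\eta T)$ and $n\ge T^2$, the converse above proves the lower bound.

**Upper bound.** Set $\theta=8(\log T)/T$, $\ell=\lfloor(\tau/\theta)^{1/\beta}\rfloor$ and $R=c\sqrt\ell$, for a small constant $c$. We show by induction that columns $(\ell,2\ell]$ of $W_t$ have norm at most $c_0/2$.

Suppose that this holds through time $t$. On these columns, every past prediction matrix is within $c_0\sqrt\ell/2$ of the uniform one in Frobenius norm. Condition 2 then gives
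$$\sigma_{K-1}(N_t)\gtrsim s_t\,\ell^{1/2-\beta}.$$
Each of these columns of $N_t$ has norm $\mathcal O(s_t\ell^{-\beta})$. The corresponding column of $\operatorname{msgn}(N_t)$ therefore has norm $\mathcal O(\ell^{-1/2})$, which is at most $c_0/(2R)$ for small $c$. This closes the induction.

For $t\ge\tau$ and small $c$, the same bound gives $\sigma_{K-1}(N_t)\ge2\theta R=2\eta$. Identify centered matrices with $\mathbb R^{(K-1)\times n}$, and apply Theorem 4.1 to their transposes with $\Sigma=I_{K-1}$. We obtain
$$\mathcal E(W_T)\le\Phi(R)+\mathcal O(Te^{-\theta T/2})=\tilde{\mathcal O}\big((\tau T)^{-(1-1/\beta)}\big).$$
The argument of C.3, applied to the transposes, shows that this tuning is linearly stable. ∎
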